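\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setM}{\mathcal{M}}
\newcommand{\setQ}{\mathcal{Q}}
\newcommand{\setU}{\mathcal{U}}

\title{\textbf{Nonparametric Causal Discovery Subject to\\ Measurement Error of Unknown Distribution}}
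\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal discovery when each variable of interest is seen through one measurement, with an independent additive error of unknown distribution. The causal mechanisms are smooth conditional densities of no prescribed form. The acyclic graph is arbitrary, hidden confounders are allowed, and the tails may be as heavy as Cauchy. We prove that for typical mechanisms, in the sense of Baire category, the observed distribution determines every d-separation among the measured variables. More precisely, a conditional independence holds in some decomposition of the data into a mildly regular signal and independent errors if and only if it is a d-separation of the true graph. The graph is therefore identified up to Markov equivalence, exactly as it is without measurement error. When no variable is hidden, we also determine which error distributions are identified: those of the variables that are not removable from the graph. Finally, given a bound on the regularity of the signal, we construct a test of latent conditional independence that is valid in finite samples. With this test, the PC and FCI algorithms are consistent on an open and dense set of models.
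\end{abstract}

\section{Introduction}

Conditional independence is the main tool for learning a causal graph when nothing is known about the form of the mechanisms. Under faithfulness, the PC algorithm recovers the Markov equivalence class of the graph, and the FCI algorithm does the same in the presence of hidden confounders \citep{spirtes2000,zhang2008}. Faithfulness holds for almost all parameters of Gaussian and discrete models \citep{spirtes2000,meek1995}, and on an open and dense set of nonparametric models \citep{boeken2024}.

This approach breaks down when variables are measured with error, because conditioning on a noisy copy of a variable does not block the paths through it. The usual remedy is to assume linearity. \citet{zhang2018} gave sufficient conditions for identifying linear non-Gaussian models with measurement error, and \citet{dai2022} gave a method based on independence tests. \citet{yang2022} found the exact equivalence classes of these models and named the extension to nonlinear models as an open direction. The linear theory has since been extended to measurement error together with confounding \citep{yang2024}, and to arbitrary latent structure \citep{dai2026}. Other methods assume a known or Gaussian measurement process \citep{saeed2020,sethuraman2026}.

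Much less is known when both the mechanisms and the error distributions are unrestricted. \citet{schennach2013} identify a nonlinear regression with one mismeasured regressor and additive noise. \citet{gassiat2022} recover the whole distribution of a dependent signal, provided that it and all its competitors have tails lighter than Gaussian. Tests of independence given a confounder with a proxy are available under rank or completeness conditions \citep{miao2018,wu2025}. For general distributions, \citet{sajadi2026} points out that latent marginal independence is identified but latent conditional independence is not, and turns to sensitivity analysis.

In this paper, we show that this failure is confined to an exceptional set of models. We call any decomposition of the observed vector into a signal and independent errors an \emph{explanation} of the data. Explanations are far from unique, since each error distribution is an unknown function. The danger is that one of them satisfies a conditional independence that is false in the true system.

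Our first main result is that typically no regular explanation does so (Theorem \ref{thm:main}). This holds for every graph, with or without hidden variables, and within every class of smooth models that share the same tails. A competing explanation may have arbitrary errors and tails, and its densities only need some positive order of Sobolev smoothness. Hence the Markov equivalence class is identified (Corollary \ref{cor:graph}).

Our second main result describes what is identified beyond the graph when no variable is hidden. For typical mechanisms, the error distribution of a variable is identified if and only if the families that contain the variable are not nested (Theorem \ref{thm:errors}). This yields causal effects among the error-free variables (Corollary \ref{cor:effects}). Lastly, we give a recovery algorithm with a finite-sample guarantee (Theorem \ref{thm:test}). All proofs are in the Appendix.

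\section{Model description}

We first define the model, then the alternatives it is compared with, and then the meaning of ``typical''.

\subsection{Nonparametric structural equation model with measurement error (SEM-ME)}

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$. The \emph{family} of a node $j$ is $Fa(j)=Pa(j)\cup\{j\}$. We write $\varphi_W$ for the characteristic function of a random vector $W$, and $\hat g(t)=\int g(z)e^{\ii t\cdot z}dz$.

\begin{definition}[Nonparametric SEM-ME]\label{def:model}
A smooth model on $G$ is a collection $k=(k_j)_{j\in V}$ of positive $C^\infty$ conditional densities $k_j(z_j\mid z_{Pa(j)})$ on $\R$ with two properties: all partial derivatives of the joint density $f=\prod_jk_j$ are integrable, and $Z\sim f$ satisfies $\E|Z_j|^{2/3}<\infty$ for all $j$. For a set $O\subseteq V$ of measured nodes, we observe
\[
X_j=Z_j+E_j,\qquad j\in O.
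\]
The errors $E_j$ are independent of each other and of $Z$, and each $\varphi_{E_j}$ is nonzero almost everywhere. The nodes in $V\setminus O$ are hidden.
\end{definition}

The errors need not have densities or moments. Some of them may be zero, and we need not know which. A sensor $X_j=g_j(Z_j)+E_j$ with an unknown injective $g_j$ is covered by treating $g_j(Z_j)$ as the underlying variable, which changes no conditional independence.

For an example of a smooth model, take $Z_j=\mu_j(Z_{Pa(j)})+\sigma_j(Z_{Pa(j)})N_j$ with Gaussian, logistic or Cauchy noise $N_j$. It suffices that all derivatives of $\mu_j$ and $\sigma_j$ of positive order are bounded, and that $\sigma_j$ is bounded away from $0$ and $\infty$.

\subsection{Explanations of the observed distribution}

\begin{definition}[Explanation]
An explanation of $X$ is a pair $(Z',E')$ of random vectors in $\R^O$ such that $Z'+E'$ has the law of $X$, and the coordinates of $E'$ are independent of each other and of $Z'$. For an integer $n\ge1$, it is $n$-regular if
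\[
\int_{\R^S}|\varphi_{Z'_S}(t)|^2(1+|t|)^{1/n}\,dt\le n\qquad\text{for every nonempty }S\subseteq O.
\]
It is regular if it is $n$-regular for some $n$.
\end{definition}

Regularity says that the marginal densities of $Z'$ lie in a Sobolev space of some positive order. Bounded densities of bounded variation qualify, so jumps are allowed. Nothing is assumed about the laws of the $E'_j$. The true pair $(Z_O,E)$ is regular, because $\varphi_Z$ decays faster than any power.

A \emph{triple} $(a,b,C)$ consists of distinct nodes $a,b\in O$ and a set $C\subseteq O\setminus\{a,b\}$. We call it d-separated or d-connected according to the relation of $a$ and $b$ given $C$ in $G$. An explanation \emph{satisfies} the triple if $Z'_a\ind Z'_b\mid Z'_C$. Once a triple is fixed, we write
\[
\varphi_W(s,u,t)=\E\exp\big(\ii sW_a+\ii uW_b+\ii t\cdot W_C\big),\qquad s,u\in\R,\ t\in\R^C.
\]
If $C$ is empty, functions on $\R^C$ are numbers and integrals over $\R^C$ are omitted.

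\subsection{Typical models}

There is no Lebesgue measure on a nonparametric model, so we follow \citet{boeken2024} and use Baire category. We work within classes of models that have the same tails. This ensures that the conclusions do not come from modifying the distribution far from where the data lie.

\begin{definition}[Tail class]
The tail class of a smooth model $k$ consists of all models $(k_j(1+h_j))_{j\in V}$, where $h_j>-1$ is a smooth function of $z_{Fa(j)}$ that vanishes at infinity with all its derivatives, and $\int k_jh_j\,dz_j=0$. It carries the topology of uniform convergence of the $h_j$ and of each of their derivatives.
\end{definition}

Every member of a tail class is a smooth model. A tail class is an open subset of a Fr\'echet space, so a countable intersection of its open dense subsets is dense. A property is \emph{typical} if it holds on such an intersection.

Throughout, $\setM$ is any tail class on $G$, and $\setE$ is any weakly compact set of laws of error vectors allowed by Definition \ref{def:model}. For instance, $\setE$ may contain only the true error law. The set $\setE$ is unknown to the learner and does not restrict the explanations.

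\section{Conditional independence as a constraint on the observed distribution}\label{sec:identity}

Whether some explanation satisfies a triple looks like a nonlinear problem in $|C|$ unknown error distributions. Our starting point is a necessary condition that is linear in one positive weight. Define the observable function
\[
D_{s,u,s',u'}(t)=\varphi_X(s,u,t)\,\varphi_X(s',u',-t)-\varphi_X(s,u',t)\,\varphi_X(s',u,-t).
\]

\begin{proposition}\label{prop:identity}
Suppose that $\varphi_{X_c}\ne0$ almost everywhere for each $c\in C$, and that a regular explanation satisfies $(a,b,C)$. Then the weight $w=|\varphi_{E'_C}|^{-2}\ge1$ satisfies
\[
\int w(t)\,D_{s,u,s',u'}(t)\,dt=0\qquad\text{for all }s,u,s',u'.
\]
In particular, every nonnegative linear combination of the functions $D_{s,u,s',u'}$ vanishes identically.
\end{proposition}

A nonzero, nonnegative combination is thus a certificate that no choice of errors produces the conditional independence.

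\begin{example}\label{ex:collider}
Let $Z_1,Z_2,N$ be independent standard normal variables, and let $Z_3=N\sqrt{1+(Z_1+Z_2)^2}$. The graph is $1\to3\leftarrow2$. All correlations are zero and the noise is not additive. A Gaussian integral gives
\[
\varphi_Z(t_1,t_2,t_3)=\varphi_{Z_3}(t_3)\exp\Big(-\frac{t_1^2+t_2^2}{2}+\vartheta(t_3)(t_1+t_2)^2\Big),\qquad\vartheta(v)=\frac{v^2}{2+4v^2},
\]
with $\varphi_{Z_3}>0$. For a given triple, choose $s,u>0$ with $\varphi_{E_a}(s)\varphi_{E_b}(u)\neq0$, and put $D_\pm=D_{\pm s,u,0,0}/(\varphi_{E_a}(\pm s)\varphi_{E_b}(u))$. Up to factors that are positive almost everywhere,
\[
D_+=e^{2\vartheta(t)su}-1\ \text{ for }(1,2,\{3\}),\qquad
D_++D_-=e^{\vartheta(u)s^2}\cosh\big(2\vartheta(u)st\big)-1\ \text{ for }(1,3,\{2\}).
\]
Both are positive for $t\neq0$. The second formula at $t=0$ covers $(1,3,\emptyset)$, and nodes $1$ and $2$ are symmetric. So whatever the errors are, $Z'_1\ind Z'_2$ is the only independence that a regular explanation can satisfy.
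\end{example}

\section{Identifiability of models}

In Section \ref{sec:faith} we state a faithfulness assumption and show that it is typical. Sections \ref{sec:graph} and \ref{sec:errors} describe what is identified, and Section \ref{sec:alg} gives the recovery algorithm.

\subsection{Faithfulness assumption}\label{sec:faith}

\begin{assumption}[ME-faithfulness]\label{ass:faith}
No regular explanation of $X$ satisfies a d-connected triple.
\end{assumption}

We call a model \emph{$n$-faithful} if this holds for the $n$-regular explanations. Ordinary faithfulness makes the same demand of the true explanation alone, and it is strictly weaker.

\begin{example}\label{ex:chain}
Let $Z_1=N_1$, $Z_2=Z_1+N_2$ and $Z_3=Z_2+N_3$, with logistic noises and errors. Then
\[
Z'=(Z_1,\ Z_2+E_2,\ Z_2),\qquad E'=(E_1,\ 0,\ N_3+E_3)
\]
is a regular explanation with $Z'_1\ind Z'_2\mid Z'_3$. In the terms of \citet{yang2022}, it changes the center of the direct ordered group $\{Z_2,Z_3\}$.
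\end{example}

Our main theorem says that the behavior in Example \ref{ex:collider} is the typical one.

\begin{theorem}\label{thm:main}
Let $G$, $O$, $\setM$ and $\setE$ be arbitrary. For every $n$, the models in $\setM$ that are $n$-faithful for all errors in $\setE$ form an open and dense set. Hence a typical model in $\setM$ satisfies Assumption \ref{ass:faith} for all errors in $\setE$.
\end{theorem}

The last statement extends to countable unions of sets $\setE$. For instance, one typical set of models serves for all Gaussian, Laplace, uniform and Cauchy errors of all scales. The proof also shows that failure of $n$-faithfulness is closed under weak convergence. Thus $n$-faithfulness is also open and dense among all smooth models on $G$ in total variation.

The difficulty is that one small perturbation of the mechanisms must exclude an infinite-dimensional family of explanations, and this family moves with the perturbation. We use two steps. First we perturb the model so that the characteristic function of each conditioning variable decays at an exact polynomial rate. This limits how much any explanation can amplify high frequencies. Then we add small oscillations whose frequencies come from a linear model on $G$. They make $\varphi_Z(s,u,\cdot)$ much larger than $\varphi_Z(s,-u,\cdot)$ at one pair $(s,u)$, in every weighted norm that remains possible. This contradicts the identity of Section \ref{sec:identity} with $(s',u')=(-s,-u)$.

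\subsection{Identifiability of the graph}\label{sec:graph}

\begin{corollary}\label{cor:graph}
Under Assumption \ref{ass:faith}, the following hold.

(i) A triple is d-separated if and only if some regular explanation of $X$ satisfies it. Hence two ME-faithful models with the same observed distribution have the same d-separations on $O$, whatever their errors and hidden variables.

(ii) Suppose that $O=V$, and that some regular explanation is Markov to a DAG $G'$ on $V$. Then $G'$ is Markov equivalent to $G$ or has strictly more edges.
\end{corollary}

Part (i) identifies the Markov equivalence class of $G$, or its partial ancestral graph if there are hidden nodes. When $O=V$, nothing finer can be identified, since $f$ factorizes according to every Markov equivalent DAG. Part (ii) does not assume that the competitor is faithful. It is a nonparametric counterpart of the sparsity property in \citet{yang2022}, and it extends the sparsest Markov representation principle \citep{raskutti2018} to noisy data.

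\subsection{Identifiability of the error distributions}\label{sec:errors}

In this subsection $O=V$. The error of a leaf can always be absorbed into its mechanism. When mechanisms are unrestricted, the same is true of a larger class of nodes.

\begin{definition}[Removable node]
A node $c$ is removable if the families that contain $c$ are totally ordered by inclusion.
\end{definition}

This is the graphical condition for removability in \citet{mokhtarian2021}, restated in terms of families. It was introduced there for recursive structure learning without measurement error. The two ends of a chain are removable, and its interior nodes are not.

\begin{theorem}\label{thm:errors}
Let $O=V$.

(a) For a typical model in $\setM$, the following holds for all errors in $\setE$. If a regular explanation $(Z',E')$ is Markov to $G$, then for every non-removable node $c$, the law of $E'_c$ is a translate of the law of $E_c$.

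(b) For every smooth model and every removable node $c$, some regular explanation is Markov to $G$ and has $E'_c=0$.
\end{theorem}

So for typical models, the law of a nonconstant error is identified up to location exactly when its node is not removable. The graph need not be known in advance, because Corollary \ref{cor:graph} supplies its Markov equivalence class.

\begin{corollary}\label{cor:effects}
In the setting of Theorem \ref{thm:errors}(a), let $S$ be a set of non-removable nodes. Then the law of $(Z_S,X_{V\setminus S})$ is identified up to a translation of $Z_S$. In particular, suppose that a node $j$ and all members of a back-door adjustment set for $(j,l)$ in $G$ are non-removable. Then $G$ and the law of $X$ determine the law of $X_l$ under $\mathrm{do}(Z_j=z)$, up to a shift of $z$.
\end{corollary}

\begin{remark}
For light-tailed signals and light-tailed competitors, \citet{gassiat2022} identify the errors without using any conditional independence. This is impossible in our setting. Consider the location-scale models with Cauchy noise described after Definition \ref{def:model}. For every member of their tail classes and every node $c$, the ratio $\partial_c^2f/f$ is bounded. For small $\epsilon>0$, the function $f'=f-\epsilon\,\partial_c^2f$ is then a smooth density within a constant factor of $f$. Convolving $f'$ with Laplace noise in coordinate $c$ gives back $f$. Hence every coordinate has many equally smooth explanations, and it is the Markov property that selects among them in Theorem \ref{thm:errors}(a).
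\end{remark}

\subsection{Recovery algorithm}\label{sec:alg}

Testing conditional independence requires some prior restriction even without measurement error \citep{shah2020}. We assume that an integer $n$ is given for which the true explanation is $n$-regular.

Let $\setQ_n(a,b,C)$ be the set of laws on $\R^O$ that have an $n$-regular explanation satisfying $(a,b,C)$. Let $d(Q,Q')$ be the distance between the characteristic functions of $Q$ and $Q'$ in $L^2$ of the standard Gaussian measure. This is a maximum mean discrepancy \citep{gretton2012}. Given $N$ independent observations and a level $\alpha$, the algorithm has three steps.
\begin{enumerate}
\item Form the empirical law $\hat Q$, and set $\delta_N=\big(1+\sqrt{2\log(1/\alpha)}\big)/\sqrt N$.
\item Accept the triple $(a,b,C)$ if $d(\hat Q,\setQ_n(a,b,C))\le\delta_N$, and reject it otherwise.
\item Run PC with these answers, or FCI if there may be hidden nodes.
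\end{enumerate}

\begin{theorem}\label{thm:test}
Suppose that the true explanation is $n$-regular. Let $Q$ be the law of $X$, and let $\Delta$ be the minimum of $d(Q,\setQ_n(a,b,C))$ over the d-connected triples.

(a) With probability at least $1-\alpha$, all d-separated triples are accepted.

(b) If the model is $n$-faithful, then $\Delta>0$. If moreover $N>4\big(1+\sqrt{2\log(1/\alpha)}\big)^2/\Delta^2$, the algorithm returns the correct equivalence class with probability at least $1-\alpha$.
\end{theorem}

With $\alpha=N^{-2}$, the output for an $n$-faithful model is almost surely correct for all large $N$. The algorithm needs no information about the errors, not even the rate at which their characteristic functions decay.

\section{Conclusion and Discussion}

For typical smooth mechanisms, one noisy measurement per variable identifies as much of the causal graph as conditional independence identifies from exact measurements. The distributions of the additive errors may be unknown. Without hidden variables, they are themselves identified at all non-removable nodes.

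The results have three limitations. First, typicality is topological. We do not prove that the exceptional set is null under any given prior, and a parametric family can lie inside it, as the linear chains of Example \ref{ex:chain} do. For a particular model, Proposition \ref{prop:identity} gives a sufficient condition that can be checked. Second, the margin $\Delta$ can be very small, and we give no lower bound for it. Third, the test minimizes over an infinite-dimensional set, and we make no claim about its computational cost. Since Proposition \ref{prop:identity} is linear in the weight $w$, it is a natural starting point for a convex test.

\appendix

\section{Auxiliary results}

\subsection{Limits of explanations}

\begin{lemma}\label{lem:compact}
Let $Q_N\to Q$ weakly, and let $(Z^N,E^N)$ be an $n$-regular explanation of $Q_N$. Then there are constants $x_N\in\R^O$ such that a subsequence of $(Z^N+x_N,E^N-x_N)$ converges in law to an $n$-regular explanation of $Q$. The limit satisfies every triple that all the $Z^N$ satisfy.
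\end{lemma}

\begin{proof}
If a sequence of convolutions is tight, then both sequences of factors are tight after suitable opposite translations \citep[Theorem III.2.2]{parthasarathy1967}. Pass to a convergent subsequence. The independence properties are preserved, so the limit is an explanation of $Q$. It is $n$-regular by Fatou's lemma.

The densities of $Z^N+x_N$ are bounded in the Sobolev space $H^{1/(2n)}$. By Rellich's theorem they are precompact in $L^2$ on every ball, and by tightness they converge in $L^1$. Along a further subsequence, all marginal densities converge almost everywhere. The identity $f_{abC}f_C=f_{aC}f_{bC}$ among marginal densities, which expresses the triple, therefore passes to the limit. (This last step is a special case of \citealp{lauritzen2024}.)
\end{proof}

\subsection{Models with an exact rate of decay}\label{app:envelope}

Fix $k\in\setM$, with joint density $f$. The sets
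\[
\setU=\big\{k+g\in\setM:\ \max_j\|g_j/k_j\|_{C^\nu}<\delta\big\},\qquad\nu\in\mathbb N,\ 0<\delta<1,
\]
form a base of neighborhoods of $k$. Fix one of them. Let $\setU^*$ be the set of all $k+g$ that obey the same inequality, where each $g_j$ is a compactly supported $C^\nu$ function of $z_{Fa(j)}$ with $\int g_j\,dz_j=0$. Its members consist of positive conditional densities.

Mollifying $g_j$ preserves compact support and the zero integral, and converges in $C^\nu$. Hence every member of $\setU^*$ is a limit in total variation of members of $\setU$. This gives:
\begin{equation}\label{eq:relax}
\text{a weakly closed set of laws of $Z_O$ that contains those from $\setU$ also contains those from $\setU^*$.}
\end{equation}

Fix a triple $(a,b,C)$. Put $U=V\setminus C$, and write $z=(y,x)\in\R^U\times\R^C$, with dual variables $(\zeta,t)$. Fix an even integer $L\ge\nu+2$, and put
\[
m(v)=(1+|v|)^{-L}\quad(v\in\R),\qquad m_C(t)=\prod_{c\in C}m(t_c).
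\]
We say that the law of $Z$ is \emph{$K$-enveloped} if
\[
|\varphi_Z(\zeta,t)|\le K\,m_C(t)\ \text{ for all }\zeta,t,\qquad|\varphi_{Z_c}(v)|\ge m(v)/K\ \text{ for all }c\in C,\ v\in\R.
\]

Let $\setA$ be the linear span of the functions $F(z)\prod_{c\in S}\kappa_c(z_c)$, where $S\subseteq C$, the function $F$ is smooth with all derivatives integrable, and each $\kappa_c$ is continuous and compactly supported with $\hat\kappa_c=O(m)$. Then
\begin{equation}\label{eq:decay}
|\hat H(\zeta,t)|\le K_{H,M}\,(1+|\zeta|)^{-M}m_C(t)\qquad\text{for every }H\in\setA\text{ and every }M.
\end{equation}
Indeed, $\hat F$ decays faster than any power. Multiplication by $\kappa_c$ convolves it with $\hat\kappa_c$ in the variable $t_c$, and $m(v)\le m(t_c)(1+|t_c-v|)^L$.

For a bounded open interval $I$, a \emph{bump on $I$} is a smooth function $\eta$ that is positive on $I$ and zero elsewhere. We write $\eta_S(z)=\prod_{j\in S}\eta(z_j)$.

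\begin{lemma}\label{lem:envelope}
Let $\eta$ be a bump. There are compactly supported $C^\nu$ functions $\kappa_c$, $c\in C$, with $\hat\kappa_c=O(m)$, such that the model
\[
\tilde k_c=k_c+\kappa_c(z_c)\,\eta_{Pa(c)}(z)\quad(c\in C),\qquad\tilde k_j=k_j\quad(j\in U)
\]
lies in $\setU^*$ and is $K$-enveloped for some $K$.
\end{lemma}

\begin{proof}
The Fourier transform of $(1-|z|)_+^2$ is $4(v-\sin v)/v^3$, which is positive and asymptotic to $4v^{-2}$. Let $\chi$ be the $(L/2+1)$-fold convolution of $(1-|z|)_+^2$. We take $\kappa_c=\theta_1\chi'+\theta_2\chi''$, with $(\theta_1,\theta_2)\in\R^2$ depending on $c$. Then
\[
\hat\kappa_c(v)=-(\ii\theta_1v+\theta_2v^2)\hat\chi(v)=O(m(v)).
\]
So $\kappa_c$ is $C^\nu$ and has integral zero, and $\tilde k\in\setU^*$ if all the coefficients are small.

Each ratio $\tilde k_c/k_c$ has the form $1+\kappa_c(z_c)H_c(z)$, with $H_c$ a smooth compactly supported function of $z_{Fa(c)}$. Hence the joint density of $\tilde k$ lies in $\setA$, and \eqref{eq:decay} gives the upper bound.

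For the lower bound, choose the coefficients for the nodes of $C$ in a causal order. Later choices do not affect the law of $Z_c$. Let $\phi$ be the characteristic function of $Z_c$ just before $k_c$ is modified. At that stage all derivatives of the joint density in $z_c$ are integrable, so $\phi$ decays faster than any power. The joint density is at most a constant times $f$, so $\E|Z_c|^{2/3}<\infty$ and $\phi$ is H\"older continuous of order $2/3$. The modification replaces $\phi$ by
\[
\tilde\phi(v)=\phi(v)-\gamma\,(\ii\theta_1v+\theta_2v^2)\hat\chi(v),\qquad\gamma=\E\,\eta_{Pa(c)}(Z)>0.
\]
We have $\tilde\phi(0)=1$. For $v\ne0$, we have $\tilde\phi(v)=0$ exactly when
\[
(\theta_1,\theta_2)=\Big(\frac{\operatorname{Im}\phi(v)}{\gamma v\hat\chi(v)},\ \frac{\operatorname{Re}\phi(v)}{\gamma v^2\hat\chi(v)}\Big).
\]
This curve is locally H\"older of order $2/3$ on $\R\setminus\{0\}$. Its image has Hausdorff dimension at most $3/2$, and so has area zero. Choose a small $(\theta_1,\theta_2)$ off the curve with $\theta_2\ne0$. Then $|\tilde\phi|/m$ is continuous and positive, and has a positive limit at infinity. It is therefore bounded below.
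\end{proof}

The next lemma controls all explanations of an enveloped law at once.

\begin{lemma}\label{lem:transfer}
Let the law of $Z$ be $K$-enveloped, and let $E$ be an error vector as in Definition \ref{def:model}. Let $(Z',E')$ be an $n$-regular explanation of $Z_O+E$ that satisfies $(a,b,C)$. Put $r_c=\varphi_{Z'_c}/\varphi_{Z_c}$ and $r(t)=\prod_{c\in C}r_c(t_c)$. Then
\begin{equation}\label{eq:r}
\varphi_{E_c}=r_c\,\varphi_{E'_c},\qquad|\varphi_{E_c}|\le|r_c|\le K/m,\qquad\|r\,m_C\|_2^2\le(nK^2)^{|C|}.
\end{equation}
Let $T(s,u)\in L^2(\R^C)$ be the function with Fourier transform $t\mapsto r(t)\varphi_Z(s,u,t)$. Then for all $s,u,s',u'$,
\begin{equation}\label{eq:rankone}
T(s,u)\,T(s',u')=T(s,u')\,T(s',u)\quad\text{almost everywhere},
\end{equation}
and
\begin{equation}\label{eq:energy}
\|r\,\varphi_Z(s,u,\cdot)\|_2=\|r\,\varphi_Z(s,-u,\cdot)\|_2.
\end{equation}
\end{lemma}

\begin{proof}
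The equation $\varphi_{Z_c}\varphi_{E_c}=\varphi_{Z'_c}\varphi_{E'_c}$ gives the first claim in \eqref{eq:r}. It follows that $|r_c|\ge|\varphi_{E_c}|$, and that $\varphi_{E'_c}\ne0$ almost everywhere. The two upper bounds follow from $|r_c|m\le K|\varphi_{Z'_c}|$ and $n$-regularity.

Equate the two expressions for $\varphi_X(s,u,t)$ and cancel $\varphi_{E'_C}(t)$. This gives
\[
\varphi_{E_a}(s)\varphi_{E_b}(u)\,r(t)\varphi_Z(s,u,t)=\varphi_{E'_a}(s)\varphi_{E'_b}(u)\,\varphi_{Z'}(s,u,t).
\]
Let $f'_C$ be the density of $Z'_C$. By conditional independence, the right side is the Fourier transform of $A_sB_uf'_C$, where
\begin{equation}\label{eq:AB}
A_s(x)=\varphi_{E'_a}(s)\,\E[e^{\ii sZ'_a}\mid Z'_C=x],\qquad B_u(x)=\varphi_{E'_b}(u)\,\E[e^{\ii uZ'_b}\mid Z'_C=x].
\end{equation}
This proves \eqref{eq:rankone} whenever $\varphi_{E_a}$ is nonzero at $s,s'$ and $\varphi_{E_b}$ is nonzero at $u,u'$. Such arguments are dense. Since $|r\varphi_Z|\le K|r|m_C\in L^2$, the map $(s,u)\mapsto T(s,u)$ is continuous into $L^2$. So \eqref{eq:rankone} holds for all arguments.

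Finally, $r(-t)=\overline{r(t)}$ implies $T(-s,-u)=\overline{T(s,u)}$. Taking $(s',u')=(-s,-u)$ in \eqref{eq:rankone} gives $|T(s,u)|^2=|T(s,-u)|^2$. Plancherel's theorem yields \eqref{eq:energy}.
\end{proof}

\subsection{Oscillating perturbations}

A \emph{wave at node $j$} consists of a nonzero frequency $\xi\in\R^U$ supported in $Fa(j)$ and a complex amplitude $A\in C_c^\infty(\R^{Fa(j)})$. We require $\xi_j\neq0$ if $j\in U$, and $\int A\,dz_j=0$ if $j\in C$. For $\lambda\ge1$, the wave defines the function
\[
2\operatorname{Re}\big(A^\lambda(z)\,e^{-\ii\lambda\xi\cdot y}\big),\qquad
A^\lambda=\begin{cases}A+\ii(\lambda\xi_j)^{-1}\partial_jA,&j\in U,\\ A,&j\in C.\end{cases}
\]
This function integrates to zero in $z_j$. For $j\in U$, the reason is that $A^\lambda e^{-\ii\lambda\xi\cdot y}$ is a constant multiple of $\partial_j(Ae^{-\ii\lambda\xi\cdot y})$.

Take $\tilde k$ and $K$ from Lemma \ref{lem:envelope}, and fix finitely many waves. Put $\varepsilon=\lambda^{-\nu-1}$. Let $k^\lambda_j$ be $\tilde k_j$ plus $\varepsilon$ times the sum of the functions defined by the waves at $j$. Let $\varphi^\lambda$ be the Fourier transform of $\prod_jk_j^\lambda$.

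A \emph{selection} $\sigma$ picks at most one wave at each node, and a sign for each wave that it picks. Let $|\sigma|$ be the number of these waves, and let $\xi_\sigma$ be the signed sum of their frequencies. Let $F_\sigma$ be the product of their amplitudes, conjugated where the sign is negative, and of the $\tilde k_j$ at all other nodes. Put $q_\sigma(x)=\int F_\sigma(y,x)\,dy$.

\begin{lemma}\label{lem:waves}
For large $\lambda$, the model $k^\lambda$ lies in $\setU^*$ and is $2K$-enveloped. Its law tends to that of $\tilde k$ as $\lambda\to\infty$. Moreover, $\hat q_\sigma=O(m_C)$, and for each fixed $\zeta\in\R^U$ the following hold uniformly in $t$.

(i) If no selection has $\xi_\sigma=\zeta$, then $\varphi^\lambda(\lambda\zeta,t)=O(\lambda^{-M})\,m_C(t)$ for every $M$.

(ii) If exactly one selection has $\xi_\sigma=\zeta$, then $\varphi^\lambda(\lambda\zeta,t)=\varepsilon^{|\sigma|}\big(\hat q_\sigma(t)+O(\lambda^{-1})\,m_C(t)\big)$.
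\end{lemma}

\begin{proof}
The differences $k_j^\lambda-\tilde k_j$ have fixed compact supports and $C^\nu$ norms $O(1/\lambda)$. This gives membership in $\setU^*$ and convergence of the laws. Expanding the product gives
\[
\varphi^\lambda(\zeta,t)=\sum_\sigma\varepsilon^{|\sigma|}\sum_{l=0}^{|\sigma|}\lambda^{-l}\,\hat F_{\sigma,l}(\zeta-\lambda\xi_\sigma,\,t),
\]
where $F_{\sigma,0}=F_\sigma$ and no $F_{\sigma,l}$ depends on $\lambda$. Each ratio $F_{\sigma,l}/f$ is a finite sum of products with one factor per node. That factor is $1$, or $\tilde k_c/k_c$, or a smooth compactly supported function of $z_{Fa(j)}$. So $F_{\sigma,l}\in\setA$, and \eqref{eq:decay} applies to every term.

The empty selection contributes the characteristic function of $\tilde k$. All other terms are $O(\varepsilon)m_C(t)$, uniformly in $\zeta$. Hence $k^\lambda$ is $2K$-enveloped for large $\lambda$. At the point $(\lambda\zeta,t)$, every term with $\xi_\sigma\ne\zeta$ is $O(\lambda^{-M})m_C(t)$ for all $M$. Since $\varepsilon$ is a fixed power of $\lambda$ and $\hat F_\sigma(0,t)=\hat q_\sigma(t)$, the remaining claims follow.
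\end{proof}

The frequencies come from the following consequence of d-connection. We write $\be_j$ for a coordinate vector.

\begin{lemma}\label{lem:circuit}
If $(a,b,C)$ is d-connected, there are a set $J\subseteq V$, vectors $\xi^j\in\R^U$ for $j\in J$, and numbers $s_0,u_0\neq0$ with the following properties.

(i) Each $\xi^j$ is supported in $Fa(j)$, and $\xi^j_j\ne0$ if $j\in U$.

(ii) $\sum_{j\in J}\xi^j=s_0\be_a+u_0\be_b$.

(iii) The vectors $\xi^j$, $j\in J$, together with $\be_a$, are linearly independent.
\end{lemma}

\begin{proof}
Every DAG has a faithful linear Gaussian model \citep[Theorem 3.2]{spirtes2000}. Its density is proportional to $\exp(-\frac12\sum_{j\in V}(v^j\cdot z)^2)$, where $v^j$ is supported in $Fa(j)$ and $v^j_j\neq0$. Let $\xi^j$ be the restriction of $v^j$ to $U$. Given $x=0$, the density of $y$ is proportional to $\exp(-\frac12\sum_{j\in V}(\xi^j\cdot y)^2)$. Under this density $y_a$ and $y_b$ are dependent, because Gaussian conditional covariances do not depend on the conditioning value.

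Consider the labeled family of vectors consisting of $\be_a$, $\be_b$ and all the $\xi^j$. It spans $\R^U$, since the $\xi^j$ with $j\in U$ form a triangular system. A circuit is a minimal linearly dependent subfamily. The relation of being equal or lying in a common circuit is an equivalence relation, and the spans of its classes form a direct sum \citep[Chapter 4]{oxley2011}.

Suppose that $\be_a$ and $\be_b$ lie in different classes. Then $\R^U=W_1\oplus W_2$, with $\be_a\in W_1$, $\be_b\in W_2$, and every $\xi^j$ in $W_1$ or $W_2$. Take as coordinates the inner products of $y$ with bases of $W_1$ and $W_2$. The density factorizes over these two blocks, so $y_a$ and $y_b$ are independent, a contradiction.

Hence some circuit consists of $\be_a$, $\be_b$ and vectors $\xi^j$, $j\in J$. All coefficients in its linear relation are nonzero, so rescaling the $\xi^j$ gives (i) and (ii). Minimality gives (iii).
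\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop:identity}}

Since $\varphi_{X_c}=\varphi_{Z'_c}\varphi_{E'_c}$, we have $\varphi_{E'_C}\ne0$ almost everywhere. With the notation \eqref{eq:AB}, the function $A_sB_uf'_C$ lies in $L^2$ and has Fourier transform $\varphi_X(s,u,t)/\varphi_{E'_C}(t)$. By Parseval's identity,
\[
\int w(t)\,\varphi_X(s,u,t)\,\varphi_X(s',u',-t)\,dt=(2\pi)^{|C|}\int A_sA_{s'}B_uB_{u'}\,(f'_C)^2\,dx.
\]
The right side is symmetric in $u$ and $u'$, which proves the identity. The last claim follows because $w\geq1$ and the functions $D_{s,u,s',u'}$ are continuous. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $n$ and a d-connected triple $(a,b,C)$. Let $\setB$ be the set of laws of $Z_O$ such that, for some error law in $\setE$, the vector $Z_O+E$ has an $n$-regular explanation satisfying the triple. By compactness of $\setE$ and Lemma \ref{lem:compact}, $\setB$ is weakly closed. Convergence in $\setM$ implies weak convergence, so the models with law in $\setB$ form a closed subset of $\setM$. There are finitely many triples, so it suffices to show that this subset has empty interior.

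Suppose that it contains a neighborhood $\setU$ as in Appendix \ref{app:envelope}. By \eqref{eq:relax}, every model in $\setU^*$ has its law in $\setB$. Take $\tilde k$ from Lemma \ref{lem:envelope}, and take $J$, $\xi^j$, $s_0$, $u_0$ from Lemma \ref{lem:circuit}. Let $\eta$ be a bump on an interval $I$. At each $j\in J$, place one wave with frequency $\xi^j$. Its amplitude is $\eta_{Fa(j)}$ if $j\in U$, and $\partial_j\eta_{Fa(j)}$ if $j\in C$.

The $\xi^j$ are linearly independent. So exactly one selection has frequency $s_0\be_a+u_0\be_b$, namely the one that picks every wave with a positive sign. Its function $q=q_\sigma$ equals $\prod_{j\in J\cap C}\eta'(x_j)$ times a function that is positive on $I^C$. Thus $\hat q$ is not identically zero. No selection has frequency $s_0\be_a-u_0\be_b$, since otherwise $\be_a$ would lie in the span of the $\xi^j$. For $Z$ drawn from $k^\lambda$, Lemma \ref{lem:waves} therefore gives
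\begin{align*}
\varepsilon^{-|J|}\varphi_Z(\lambda s_0,\lambda u_0,t)&=\hat q(t)+O(\lambda^{-1})\,m_C(t),\\
\varepsilon^{-|J|}\varphi_Z(\lambda s_0,-\lambda u_0,t)&=O(\lambda^{-1})\,m_C(t).
\end{align*}

For large $\lambda$, the law of $k^\lambda$ lies in $\setB$ and is $2K$-enveloped. Apply Lemma \ref{lem:transfer} to an error law and an explanation that witness membership in $\setB$. Both may depend on $\lambda$, but the constants in the two estimates above and in \eqref{eq:r} do not. By \eqref{eq:r} and \eqref{eq:energy},
\[
\|\varphi_{E_C}\,\hat q\|_2\le\|r\hat q\|_2\le O(\lambda^{-1})\,\|r\,m_C\|_2=O(\lambda^{-1}).
\]
The left side is positive for each error law in $\setE$. By dominated convergence it is continuous in that law, so it has a positive minimum on the compact set $\setE$. Letting $\lambda\to\infty$ gives a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:graph}}

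The true explanation is regular and satisfies every d-separated triple. Assumption \ref{ass:faith} gives the converse, which proves (i).

In (ii), every d-separation of $G'$ is one of $G$, by (i). Two nodes of a DAG are nonadjacent exactly when some set d-separates them, so the skeleton of $G'$ contains that of $G$. Suppose that the skeletons are equal, and consider a path $a-c-b$ with $a,b$ nonadjacent. A set that separates $a$ and $b$ in $G'$ also separates them in $G$. In each graph, $c$ is a collider on the path exactly when this set omits $c$. So the graphs have the same skeleton and the same v-structures, and are Markov equivalent. \qed

\subsection{Proof of Theorem \ref{thm:errors} and Corollary \ref{cor:effects}}

List $c$ and its children in a causal order, as $b_0=c,b_1,\dots,b_h$. The families that contain $c$ are the sets $Fa(b_l)$. Since $b_l\notin Fa(b_{l-1})$, the node $c$ is removable exactly when $Fa(b_{l-1})\subseteq Fa(b_l)$ for all $l\geq1$.

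\paragraph{Proof of (b).}
Put $Z'_c=Z_c+E_c$ and $E'_c=0$, and leave the other coordinates unchanged. This explanation is regular, because $|\varphi_{Z'}|\le|\varphi_Z|$. Define $F_{-1}=1$ and
\[
F_l(z)=\E\prod_{i=0}^lk_{b_i}(z-E_c\be_c),\qquad 0\le l\le h.
\]
As the families are nested, $F_l$ is a positive function of $z_{Fa(b_l)}$. Also $\int F_l\,dz_{b_l}=F_{l-1}$. So $F_l/F_{l-1}$ is a conditional density of $z_{b_l}$ given $z_{Pa(b_l)}$. The density of $Z'$ is the product of these ratios and of the remaining $k_j$, which do not involve $z_c$. Hence $Z'$ is Markov to $G$.

\paragraph{Proof of (a).}
Let $c$ be non-removable. We proceed in four steps.

\emph{Step 1: reduction to one triple.} Choose $l$ with $Fa(b_{l-1})\not\subseteq Fa(b_l)$. Put $j=b_{l-1}$, $b=b_l$ and $C=Pa(b)$. If $j\notin C$, put $a=j$. Otherwise, choose any $a\in Fa(j)\setminus Fa(b)$. In both cases $a,c\in Fa(j)$ and $c\in C$. The node $a$ precedes $b$ and is not its parent, so every explanation that is Markov to $G$ satisfies $(a,b,C)$.

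For two laws on $\R$, let $\varrho$ be the infimum of the L\'evy distances between one and the translates of the other. It is weakly continuous, and it vanishes only when the laws are translates. Fix $n$. Let $\setB$ be the set of laws of $Z$ such that, for some error law in $\setE$, the vector $Z+E$ has an $n$-regular explanation that satisfies $(a,b,C)$ and has $\varrho(E_c,E'_c)\ge1/n$. By compactness of $\setE$ and Lemma \ref{lem:compact}, $\setB$ is weakly closed.

A model that violates (a) has its law in such a set for some $c$ and $n$. So it suffices to show that the models with law in $\setB$ contain no neighborhood $\setU$. Suppose that they do. By \eqref{eq:relax}, every model in $\setU^*$ has its law in $\setB$. Take $\tilde k$ and $K$ from Lemma \ref{lem:envelope}, and take $x_0$ to the right of the supports of all the functions $\kappa$ in that lemma.

\emph{Step 2: the perturbation.} Fix $\Psi\in C_c^\infty(\R^C)$ with $\Psi(0)=1$. For each integer $\ell\ge1$, choose $x^\ell\in\R^C$ such that $\Psi_\ell(x)=\Psi((x-x^\ell)/\ell)$ is supported in $(x_0,\infty)^C$. Let $\omega_1,\omega_2,\dots$ enumerate the functions $e^{-\ii\tau x_c}$ with $\tau\in\mathbb Q$. Let $\psi_1,\psi_2,\dots$ enumerate the products $\omega_i\Psi_\ell$.

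Fix $N$. Choose a bounded open interval $I\subset(x_0,\infty)$ such that $I^C$ contains the supports of $\psi_1,\dots,\psi_N$, and a bump $\eta$ on $I$. Put
\[
\rho(x)=\int\eta_{Fa(j)}\,\eta_{Fa(b)}\prod_{v\ne j,b}k_v\;dy.
\]
The integrand equals $f\cdot(\eta_{Fa(j)}/k_j)(\eta_{Fa(b)}/k_b)$, so all its derivatives are integrable and $\rho$ is smooth. Also $\rho>0$ on $I^C$. For $1\le i\le N$, we place two waves.
\begin{itemize}
\item At node $j$, the frequency is $i\,\be_a$ and the amplitude is $\omega_i\,\eta_{Fa(j)}$. If $j\in C$, we subtract from this amplitude its translate in $z_j$ by twice the length of $I$. This makes its integral in $z_j$ zero and does not change it where $z_j\in I$.
\item At node $b$, the frequency is $i\,\be_b$ and the amplitude is $\eta_{Fa(b)}\,\psi_i/\rho$. This is a function of $z_{Fa(b)}$, because $C=Pa(b)$.
\end{itemize}
For $1\le i,l\le N$, exactly one selection has frequency $i\,\be_a+l\,\be_b$. Since $\tilde k=k$ wherever $x\in I^C$, its function $q_\sigma$ is $\omega_i\psi_l$.

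\emph{Step 3: passing to a limit.} For large $\lambda$, the law of $k^\lambda$ lies in $\setB$. Apply Lemma \ref{lem:transfer} to a witnessing error law and explanation. Let $R$ be the operator defined by $\widehat{Rg}=r\hat g$. By Lemma \ref{lem:waves}(ii) and \eqref{eq:r},
\[
\big\|\varepsilon^{-2}T(\lambda i,\lambda l)-R(\omega_i\psi_l)\big\|_2=O(\lambda^{-1}),\qquad\|R(\omega_i\psi_l)\|_2=O(1),
\]
with constants that do not depend on the witness. By \eqref{eq:rankone} and the Cauchy--Schwarz inequality, we can choose $\lambda=\lambda_N$ so large that
\begin{equation}\label{eq:defect}
\big\|R(\omega_i\psi_l)\,R(\omega_{i'}\psi_{l'})-R(\omega_i\psi_{l'})\,R(\omega_{i'}\psi_l)\big\|_1\le1/N\qquad\text{for all }i,i',l,l'\le N.
\end{equation}
We also require the law of $k^\lambda$ to be within $1/N$ of that of $\tilde k$ in total variation.

Now let $N\to\infty$. By compactness of $\setE$ and Lemma \ref{lem:compact}, we may assume that the true errors converge in law to some $E$, and that the explanations converge, after translation, to some $(Z',E')$. Translating an explanation translates every function $Rg$ by the same amount, so \eqref{eq:defect} is unaffected. In the limit, $\varrho(E_c,E'_c)\geq1/n$.

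The characteristic functions of the $Z_v$, $v\in C$, have no zeros under $\tilde k$. So the functions $r_v$ converge pointwise to continuous limits, which we again call $r_v$. All of them are bounded by $2K/m$, and the limits satisfy $\varphi_{E_v}=r_v\varphi_{E'_v}$. By dominated convergence, $Rg$ converges in $L^2$ for every $g\in C_c^\infty$. Hence, for the limiting operator $R$, the left side of \eqref{eq:defect} is zero for all indices.

\emph{Step 4: the limit is a translation.} For $g\in C_c^\infty$ the function $Rg$ is continuous, because $r\hat g$ is integrable. For rational $\tau,\tau'$, we therefore have the pointwise identity
\[
R(\Psi_\ell)\,R\big(e^{-\ii(\tau+\tau')x_c}\Psi_\ell\big)=R\big(e^{-\ii\tau x_c}\Psi_\ell\big)\,R\big(e^{-\ii\tau'x_c}\Psi_\ell\big).
\]
Since $r$ is continuous and polynomially bounded, Fourier inversion and dominated convergence give
\[
e^{\ii\tau x^\ell_c}\,R\big(e^{-\ii\tau x_c}\Psi_\ell\big)(x^\ell)=(2\pi)^{-|C|}\int r(\tau\be_c+t/\ell)\,\hat\Psi(t)\,dt\ \longrightarrow\ r_c(\tau)\qquad(\ell\to\infty).
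\]
Evaluating the identity at $x^\ell$ and letting $\ell\to\infty$ yields $r_c(\tau+\tau')=r_c(\tau)r_c(\tau')$. By continuity, this holds for all real $\tau,\tau'$. As $r_c(0)=1$ and $r_c(-\tau)=\overline{r_c(\tau)}$, we get $r_c(\tau)=e^{\ii\mu\tau}$ for some real $\mu$. Thus $E_c$ has the law of $E'_c+\mu$. This contradicts $\varrho(E_c,E'_c)\ge1/n$. \qed

\paragraph{Proof of Corollary \ref{cor:effects}.}
The characteristic function of $(Z_S,X_{V\setminus S})$ equals $\varphi_X/\prod_{c\in S}\varphi_{E_c}$ almost everywhere. By Theorem \ref{thm:errors}(a), all regular explanations that are Markov to $G$ give the same denominator, up to a factor $e^{\ii\mu\cdot t_S}$. For the second claim, let $S$ consist of $j$ and the adjustment set, and apply the back-door formula to the law of $(Z_S,X_l)$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

We use the standard concentration argument for the maximum mean discrepancy \citep{gretton2012}. The empirical characteristic function has variance at most $1/N$ at each point, so $\E\,d(\hat Q,Q)\le N^{-1/2}$. Changing one observation changes $d(\hat Q,Q)$ by at most $2/N$. By McDiarmid's inequality, $d(\hat Q,Q)\le\delta_N$ with probability at least $1-\alpha$. On this event every d-separated triple is accepted, because $Q\in\setQ_n(a,b,C)$. This proves (a).

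If $d(Q_i,Q)\to0$, then $\int g\,dQ_i\to\int g\,dQ$ for every $g$ with $\hat g\in C_c^\infty$. Such functions are uniformly dense among the continuous functions vanishing at infinity, and $Q$ is a probability law, so $Q_i\to Q$ weakly. By Lemma \ref{lem:compact}, each set $\setQ_n(a,b,C)$ is therefore closed for $d$. Under $n$-faithfulness, $Q$ lies outside these sets for all d-connected triples, so $\Delta>0$.

The bound on $N$ says that $\Delta>2\delta_N$. On the event above, every d-connected triple is then rejected. Given correct answers to all triples, PC and FCI return the correct equivalence class \citep{spirtes2000,zhang2008}. \qed

\end{document}
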